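# Farkas' Lemma for Convex Systems by a Single Separation

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of the nonasymptotic Farkas' lemma of Dinh, Goberna and López. The lemma concerns consistent systems of arbitrarily many proper lower semicontinuous convex inequalities, with a closed convex constraint set, in a locally convex space. It assumes either that the characteristic cone is weak\*-closed, or that there is no nonzero recession direction and, in infinite dimensions, that this cone is solid. One separation of a point from the cone and one algebraic identity settle both cases at once. The same tools yield the consistency theorems and the Kuhn-Tucker condition of those authors, under their original hypotheses.

## 1. Introduction

Let $X$ be a real locally convex Hausdorff space with topological dual $X^*$, and let $T$ be any index set. We study the system

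$$\sigma:=\{f_t(x)\le 0,\ t\in T;\ x\in C\}$$

under the standing assumption

(**A**) each $f_t:X\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous (l.s.c.), and $C\subset X$ is nonempty, closed and convex.

A Farkas' lemma for $\sigma$ describes, in terms of the data, the linear inequalities satisfied by all of its solutions. The main result of Dinh, Goberna and López [3, Theorem 4.4] gives such a description with no closure operation, for consistent systems satisfying a closedness condition (**C**) or a recession condition (**D**), both recalled below. Their proof treats the two conditions by different methods, each resting on a previous theorem about infinite systems. The later duality approach in [4], [5] and [9] also treats the two kinds of hypotheses separately.

Here the lemma is proved directly. A vector $(z,s)$ separating a point from the characteristic cone, together with any solution $a$, produces the solutions

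$$\frac{a+rz}{1+rs},\qquad r\ge 0.$$

Testing the given inequality at these points shows that the separation is not strict and that $z$ is a nonzero recession direction. The first conclusion contradicts (**C**), and the second contradicts (**D**). The only results used are the separation of a point from a convex set and the representation of a proper l.s.c. convex function by its affine minorants.

Section 2 fixes the notation and states these two facts. Section 3 proves the lemma and compares the argument with earlier ones. Sections 4 and 5, which are not needed for that proof, recover the consistency theorems and the Kuhn-Tucker condition of [3]. Apart from minor extensions, all the theorems below belong to [3], and the contribution lies in the proofs.

## 2. Preliminaries

We write $\operatorname{cone}D$ for the set of finite nonnegative combinations of elements of $D$, and $\mathbb R_+^{(T)}$ for the set of nonnegative families $(\lambda_t)_{t\in T}$ with finite support. Terms with $\lambda_t=0$ are omitted from $\sum_t\lambda_tf_t$. The indicator function $\delta_D$ equals $0$ on $D$ and $+\infty$ elsewhere.

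Let $h$ be a proper l.s.c. convex function on $X$, with conjugate $h^*(u):=\sup_x\{u(x)-h(x)\}$. By definition, $(u,\beta)$ lies in the epigraph $\operatorname{epi}h^*$ exactly when $u(\cdot)-\beta\le h$. The recession cone $D^\infty$ of a nonempty closed convex set $D$ consists of the vectors $z$ such that $d+\mathbb R_+z\subset D$ for some $d\in D$. The recession function $h^\infty$ is defined by $\operatorname{epi}h^\infty=(\operatorname{epi}h)^\infty$.

As in [3], $X^*$ carries the weak\*-topology, and a set is *solid* if its interior is nonempty. We only use that the continuous linear functionals on the locally convex space $X^*\times\mathbb R$ are the maps

$$L(u,\beta)=u(z)-s\beta,\qquad (z,s)\in X\times\mathbb R.$$

So interiors may also be taken in the Mackey topology, which is the norm topology when $X$ is a reflexive Banach space.

The two textbook facts that we need are the following (see [12, Sections 1.1 and 2.3] and [11, Section 11]).

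*Affine minorants.* If $h$ is proper, l.s.c. and convex, then

$$h(x)=\sup\{u(x)-\beta\mid (u,\beta)\in\operatorname{epi}h^*\},\qquad x\in X. \tag{1}$$

*Separation.* Let $M\subset X^*\times\mathbb R$ be nonempty and convex, and let $p\notin M$. If $M$ is closed, there is a continuous linear $L$ with $\sup_ML<L(p)$. If $M$ is solid or $\dim X<\infty$, there is a continuous linear $L\ne0$ with $\sup_ML\le L(p)$. When $M$ is a cone, $\sup_ML=0$ in both cases.

Let $F$ be the solution set of $\sigma$. The *characteristic cone* of $\sigma$ is

$$K:=\operatorname{cone}\Big\{\bigcup_{t\in T}\operatorname{epi}f_t^*\cup\operatorname{epi}\delta_C^*\Big\}.$$

It contains $(0,1)$, which lies in $\operatorname{epi}\delta_C^*$. Applying (1) to each $f_t$ and to $\delta_C$ gives

$$x\in F\iff u(x)\le\beta\ \text{ for all }(u,\beta)\in K. \tag{2}$$

Also, for every $(u,\beta)\in K$ there is $\lambda\in\mathbb R_+^{(T)}$ such that

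$$u(x)-\beta\le\sum_{t\in T}\lambda_tf_t(x)\quad\text{for all }x\in C, \tag{3}$$

because this is true of the generators of $K$ and is preserved by nonnegative combinations.

The regularity conditions of [3] are:

(**C**) $K$ is weak\*-closed;

(**D**) $K$ is solid or $\dim X<\infty$, and moreover

$$C^\infty\cap\{z\in X\mid f_t^\infty(z)\le0,\ t\in T\}=\{0\}. \tag{4}$$

## 3. Generalized Farkas' Lemma

**Theorem 3.1 (Nonasymptotic Farkas' lemma; [3, Theorem 4.4]).** *Let $\sigma$ be consistent and satisfy* (**A**)*, and let $v\in X^*$, $\alpha\in\mathbb R$. Under either* (**C**) *or* (**D**)*, the following statements are equivalent:*

(i) *$v(x)\ge\alpha$ for all $x\in F$;*

(ii) *$-(v,\alpha-\rho)\in K$ for all $\rho>0$;*

(iii) $\displaystyle\sup_{\lambda\in\mathbb R_+^{(T)}}\ \inf_{x\in C}\Big\{v(x)+\sum_{t\in T}\lambda_tf_t(x)\Big\}\ge\alpha$.

*Under* (**C**)*, the supremum in* (iii) *is attained, and these statements are also equivalent to each of the following:*

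(iv) $-(v,\alpha)\in K$;

(iii′) *there is $\lambda\in\mathbb R_+^{(T)}$ with $v(x)+\sum_{t}\lambda_tf_t(x)\ge\alpha$ for all $x\in C$.*

**Proof.** [(i) ⟹ (ii)] Suppose that $-(v,\alpha-\rho)\notin K$ for some $\rho>0$. Separation gives $(z,s)\ne(0,0)$ such that

$$u(z)-s\beta\ \le\ 0\ \le\ \gamma:=s(\alpha-\rho)-v(z)\qquad\text{for all }(u,\beta)\in K,$$

with $\gamma>0$ under (**C**). Since $(0,1)\in K$, we have $s\ge0$. Fix $a\in F$ and put $x_r:=(a+rz)/(1+rs)$ for $r\ge0$. For every $(u,\beta)\in X^*\times\mathbb R$,

$$(1+rs)\big(u(x_r)-\beta\big)=\big(u(a)-\beta\big)+r\big(u(z)-s\beta\big). \tag{5}$$

For $(u,\beta)\in K$ both terms on the right are nonpositive, so $x_r\in F$ by (2). Hence (i), and (5) with $(u,\beta)=(v,\alpha)$, give

$$0\le v(a)-\alpha-r(\gamma+s\rho)\qquad\text{for all }r\ge0.$$

This forces $\gamma=s=0$. Under (**C**), it contradicts $\gamma>0$. Under (**D**), it contradicts (4), since $z\neq0$ and $a+rz=x_r\in F$, that is, $a+rz\in C$ and $(a,0)+r(z,0)\in\operatorname{epi}f_t$ for all $r\ge0$ and $t\in T$.

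[(ii) ⟹ (iii)] By (3), for each $\rho>0$ some $\lambda$ satisfies $v+\sum_t\lambda_tf_t\ge\alpha-\rho$ on $C$.

[(iii) ⟹ (i)] Since $\sum_t\lambda_tf_t\le0$ on $F$, every infimum in (iii) is at most $m:=\inf_Fv$.

Now assume (**C**). Then (ii) implies (iv) on letting $\rho\downarrow0$, (iv) implies (iii′) by (3), and (iii′) plainly implies (iii). If $m$ is finite, (iii′) with $\alpha=m$ provides a $\lambda$ attaining the supremum. If $m=-\infty$, every $\lambda$ attains it. □

**Remark 3.2.** The restriction $v\ne0$ made in [3] is not needed. Moreover, $\gamma=s=0$ gives $v(z)=0$. So, for a given $v$, one may weaken (4) to the requirement that $v$ does not vanish at any nonzero vector of its left-hand side.

**Corollary 3.3 (Asymptotic Farkas' lemma; [3, Theorem 4.1]).** *If $\sigma$ is consistent and satisfies* (**A**)*, then $v\ge\alpha$ on $F$ if and only if $-(v,\alpha)\in\operatorname{cl}K$.*

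**Proof.** Equivalence (2) remains true with $\operatorname{cl}K$ in place of $K$, which proves sufficiency. For necessity, apply the proof of [(i) ⟹ (ii)] under (**C**) to the closed cone $\operatorname{cl}K$, and let $\rho\downarrow0$. □

In [3], case (**D**) of Theorem 3.1 is obtained by repeated application of a generalized Fan's theorem to $\sigma$ and to a family of enlarged inconsistent systems. That theorem relies in turn on the formula expressing $h^\infty$ as the support function of $\operatorname{dom}h^*$. Case (**C**) is obtained from Corollary 3.3, which is deduced there from Chu's Farkas' lemma for infinite linear systems [2].

Later work studies the value function of the Lagrangian dual. Closedness conditions are handled by computing its biconjugate [4, Lemma 5.2 and Theorem 5.1]. Recession conditions are handled by proving that it is subdifferentiable, by means of a theorem on quasicontinuous functions and the calculus of recession functions [5, Theorem 3.1]; see also [9]. These results also cover convex objective functions, which Theorem 3.1 does not address.

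The closest direct argument that we know is [6, Lemma 5], for the inverse image of a closed convex set under a linear operator. It separates a point from a closed cone and then distinguishes vertical from nonvertical hyperplanes, treating the former by the polarity between barrier and recession cones. The constraint set is added afterwards, through a formula for the conjugate of a sum [6, Lemma 7]. This gives a statement of the type of Corollary 3.3. To pass from such a statement to case (**D**) one needs a further step, for instance a second separation showing that $(0,1)\in\operatorname{int}K$, a fact familiar for linear semi-infinite systems [8].

The proof above needs none of these intermediate results, and it has no case distinction on $s$. Its ingredients are classical. Homogenization and the use of a known solution to deal with vertical hyperplanes are standard for linear systems (see [8], [10]), and a similar tilting of a hyperplane occurs in the usual proof of (1). The saving comes from separating the shifted point $-(v,\alpha-\rho)$ from $K$ itself, so that the single inequality $\gamma+s\rho\le0$ disposes of both regularity conditions.

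The next example shows that solidity cannot be dropped from (**D**), and that in a general Banach space it cannot be understood in the norm topology of $X^*$.

**Example 3.4.** Let $X=c_0$, with elements $x=(\xi_n)_{n\ge1}$ and unit vectors $e_n$. Let $C$ be the closed unit ball, $f_n(x)=1-\xi_1-\xi_n$ for $n\ge2$, $v(x)=\xi_1$ and $\alpha=1$. Then $e_1\in F$, and (i) holds because $\xi_n\to0$. Condition (4) holds because $C$ is bounded, and $K\supset\operatorname{epi}\|\cdot\|_1$ has nonempty norm interior. If $\lambda$ has support $J$, however, then $v+\sum_n\lambda_nf_n$ vanishes at $\sum_{n\in J}e_n\in C$. So (iii) fails.

## 4. Consistency

In this section $F$ may be empty. Write $\operatorname{gph}h^*:=\{(u,h^*(u))\mid u\in\operatorname{dom}h^*\}$, and put

$$G:=\operatorname{cone}\Big\{\bigcup_{t\in T}\operatorname{gph}f_t^*\cup\operatorname{gph}\delta_C^*\Big\},\qquad P:=\operatorname{cone}\Big\{\bigcup_{t\in T}\operatorname{dom}f_t^*\cup\operatorname{dom}\delta_C^*\Big\}.$$

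The supremum in (1) may be restricted to $\operatorname{gph}h^*$, and $G\subset K$. Therefore (2) and (3) also hold for $G$.

**Theorem 4.1 ([3, Theorems 3.1 and 3.5]).** *Let $\sigma$ satisfy* (**A**)*, and let $N$ be either $G$ or $K$. The following statements are equivalent:*

(i) *$\sigma$ is consistent;*

(ii) $(0,-1)\notin\operatorname{cl}N$;

(iii) $\operatorname{cl}K\ne(\operatorname{cl}P)\times\mathbb R$.

*If* (**C**) *or* (**D**) *holds with $N$ in place of $K$, they are also equivalent to each of the following:*

(iv) *for every $\lambda\in\mathbb R_+^{(T)}$ there is $x\in C$ with $\sum_t\lambda_tf_t(x)\le0$;*

(v) $(0,-1)\notin N$.

**Proof.** [(i) ⟺ (ii)] If $a\in F$, then $u(a)\le\beta$ for all $(u,\beta)\in\operatorname{cl}N$, which excludes $(0,-1)$. Conversely, strict separation of $(0,-1)$ from $\operatorname{cl}N$ gives $(z,s)$ with $s>0$ and

$$u(z)\le s\beta\quad\text{for all }(u,\beta)\in N. \tag{6}$$

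Then $z/s\in F$ by (2).

[(ii) ⟺ (iii)] The cone $P$ is the projection of $K$ on $X^*$, so $P\times\mathbb R=K+(\{0\}\times\mathbb R)$. As $(0,1)\in K$, the convex cone $\operatorname{cl}K$ equals the closure of this set exactly when it contains $(0,-1)$.

[(i) ⟹ (iv) ⟹ (v)] Any solution serves in (iv). If $(0,-1)\in N$, then (3) gives $\lambda$ with $\sum_t\lambda_tf_t\ge1$ on $C$, contrary to (iv).

[(v) ⟹ (i)] Under (**C**), (v) is the same as (ii). Under (**D**), separation gives (6) with $(z,s)\ne(0,0)$ and $s\ge0$. If $s=0$, then (1) and (6) show that $h(x+rz)\le h(x)$ for all $x\in X$ and $r\ge0$, whenever $h$ is $\delta_C$ or one of the $f_t$. This contradicts (4). Hence $s>0$ and $z/s\in F$. □

The equivalence of (i) and (iv) is the generalized Fan's theorem of [3], whose antecedents include [7] and [11, Theorem 21.3]. The separation in the last step is the one used in [3], and the proof of [(ii) ⟹ (i)] is standard (compare [6, Proposition 9]).

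## 5. Optimality Conditions for Convex Programs

Let $\sigma$ satisfy (**A**), and let $f$ be a proper l.s.c. convex function with $F\cap\operatorname{dom}f\ne\emptyset$. We consider the problem

$$\text{(CP)}\qquad\text{Minimize } f(x)\ \text{ subject to } x\in F.$$

As usual, $\partial$ denotes the convex subdifferential and $N_C(a):=\partial\delta_C(a)$.

**Theorem 5.1 ([3, Theorem 5.5]).** *Assume that $K$ and $\operatorname{epi}f^*+\operatorname{epi}\delta_F^*$ are weak\*-closed. A point $a\in F$ solves* (CP) *if and only if there are $v\in\partial f(a)$ and $\lambda\in\mathbb R_+^{(T)}$ such that*

$$-v\in\partial\Big(\sum_{t\in T}\lambda_tf_t+\delta_C\Big)(a)\qquad\text{and}\qquad\lambda_tf_t(a)=0,\quad t\in T. \tag{7}$$

*If every $f_t$ is continuous at $a$, the conditions involving $v$ amount to $0\in\partial f(a)+\sum_t\lambda_t\partial f_t(a)+N_C(a)$.*

**Proof.** If $v\in\partial f(a)$ and (7) holds, then for every $x\in F$,

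$$f(x)-f(a)\ge v(x-a)\ge-\sum_t\lambda_tf_t(x)\ge0.$$

Conversely, let $a$ solve (CP), so that $f(a)$ is finite. The equivalence of (i) and (iv) in Theorem 3.1 says that $K=\operatorname{epi}\delta_F^*$. Thus $M:=\operatorname{epi}f^*+K$ is closed and convex, and (1), applied to $f$ and to $\delta_F$, gives

$$f(x)+\delta_F(x)=\sup\{u(x)-\beta\mid(u,\beta)\in M\}. \tag{8}$$

Suppose that $(0,-f(a))\notin M$. Then there are $(z,s)$ and $\gamma>0$ such that $u(z)-s\beta\le sf(a)-\gamma$ for all $(u,\beta)\in M$. Here $s\ge0$, because $M+(0,1)\subset M$. Identity (5) with $r=1$, together with (8), shows that $x_1:=(a+z)/(1+s)$ satisfies

$$f(x_1)+\delta_F(x_1)\le f(a)-\frac{\gamma}{1+s},$$

contrary to the optimality of $a$.

Hence $(0,-f(a))\in M$. In other words, there is $(v,\alpha)$ with $(v,\alpha-f(a))\in\operatorname{epi}f^*$ and $-(v,\alpha)\in K$. With $\lambda$ given by (3), we obtain

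$$v(x)-\alpha\le f(x)-f(a)\quad(x\in X),\qquad\alpha-v(x)\le\sum_t\lambda_tf_t(x)\quad(x\in C). \tag{9}$$

At $x=a$ these give $0\le\alpha-v(a)\le\sum_t\lambda_tf_t(a)\le0$. So $\alpha=v(a)$, each $\lambda_tf_t(a)$ vanishes, and (9) consists of the two required subgradient inequalities.

The last assertion follows from the Moreau-Rockafellar rule: $\partial(g+h)=\partial g+\partial h$ when $g$ and $h$ are proper and convex and $g$ is finite and continuous at a point of $\operatorname{dom}h$ [12, Section 2.8]. □

In [3], this theorem is derived with the help of the subdifferential sum formula of Burachik and Jeyakumar [1]. Here one more use of separation and of identity (5) takes the place of that formula.
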